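# Sharp limits on the repair of aging networks of large degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Michaels and Mahadevan optimized repair in a network whose nodes fail at rate $f$, and also whenever less than a fraction $I$ of their neighbors function. We ask how little repair keeps such a system alive when both the network and the protocol can be chosen. We study the continuous-time stochastic model, with a bounded repair rate common to all nodes and death at a fixed vitality below $I$. For large networks of maximum degree $z$, we prove that the least average repair rate is
$$r_c(z)=\frac{fI}{1-I}\left[1+\frac{\sqrt{\log z}+o(1)}{\sqrt{I(1-I)\,z}}\right],\qquad z\to\infty. \tag{1}$$
Constant repair of a random regular graph attains this value, and no topology, schedule or feedback rule improves on it. The mean-field equation of Sun et al. overestimates the second term by a factor $\sqrt2$. For repair capped between $fI/(1-I)$ and this threshold, we find the exponent of the longest possible lifespan. If only the mean degree is limited and the vitality that defines death is low enough, hubs reduce the excess rate to order $f/z$, which is optimal for capped repair.

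---

A system of interdependent parts can collapse while many of its parts are still intact. Vural, Morrison and Mahadevan modeled this by a network with random failure, random repair and failure cascades [1]. Their simulations suggested a critical repair rate at which the lifespan diverges, and they asked whether varying repair in time at a fixed average can help. Sun, Michaels and Mahadevan then optimized repair using a mean-field equation and reinforcement learning, and found similar protocols on three random topologies [2]. These studies leave open how much could be gained from the best network together with the best protocol.

The closest rigorous results concern two related models. The threshold contact process has neighbor-dependent repair but no cascades. For a fixed threshold, its critical rate on trees of large degree agrees asymptotically with mean-field theory [3], and expansion gives exponentially long survival on random regular graphs [4]. Majority bootstrap percolation has cascades but no repair. Its critical density is $\frac12-(\frac12+o(1))\sqrt{\log z/z}$ on the hypercube [5], with analogous results for sparse random graphs [6] and other high-dimensional graphs [7]. The scale of the correction in (1) is therefore familiar. Those thresholds depend on the graph, however. Disjoint cliques, for example, withstand one round of damage with a much smaller margin.

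Here we show that under continuing damage this scale becomes a lower bound for every network of maximum degree $z$, with a sharp constant. The reason is that each node loses its support through local fluctuations at a rate that no wiring can suppress, while the supported part of the network can regrow only slowly. Random networks sustain themselves as soon as regrowth can win. All proofs are in the Supplementary Information (SI).

## Stochastic model of aging and repair

### Network dynamics

Fix $0<\phi_0<I<1$ and measure time in units of $1/f$. A *network* is a simple graph on $N$ nodes with degrees $d_i\ge1$. Let $A_t$ be the set of vital nodes, initially all of them, and let $X_i$ count the vital neighbors of $i$. Node $i$ is *supported* if $X_i\ge Id_i$. Each node receives two kinds of marks.

1. Failure marks arrive at rate 1. The marked node is removed from $A_t$. A *cascade* then removes unsupported nodes until none remains in $A_t$.
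2. Repair marks arrive at rate $r(t)$. The marked node is restored if it is supported.

This is the small-step limit of the algorithm in [2]. A *protocol* is a bounded predictable process $r(t)\ge0$, so it may use the whole history of the network. The vitality is $\phi(t)=|A_t|/N$, and the *lifespan* is $\tau=\inf\{t:\phi(t)<\phi_0\}$. In [2], $\phi_0=0.1$.

A cascade leaves the largest subset in which every node is supported. Adding vital nodes or repair marks can therefore only enlarge $A_t$. In particular, no protocol capped at $r$ outlives the constant rate $r$.

The *free state* $y_i(t)$ is 0 if the last mark at $i$ was a failure, and 1 otherwise. Every vital node has $y_i=1$. Under a deterministic protocol the free states are independent, with mean given by
$$\dot\Phi=-\Phi+r(t)(1-\Phi),\qquad \Phi(0)=1. \tag{2}$$

Write $L=\log z$ and $\sigma^2=I(1-I)$. We label a constant rate by the number $a$ of standard deviations that separate its steady state from $I$:
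$$p_a=I+\frac{a\sigma}{\sqrt z},\qquad r_a=\frac{p_a}{1-p_a}=r_0\left[1+\frac{a}{\sigma\sqrt z}+O\!\left(\frac{a^2}{z}\right)\right],\qquad r_0=\frac I{1-I}. \tag{3}$$
The rate $r_0$ is the one suggested by the estimate $\Phi_c\simeq I$ of [2]. Our question is how large the margin $a$ must be.

Throughout, $\delta>0$ and $r_{\max}>r_0$ are fixed. The constants $c,C$ and the meaning of "$z$ large" depend only on $I,\phi_0,\delta,r_{\max}$. The notation $o(1)$ refers to $z\to\infty$.

### Prediction of the nonlinear theory

For integer $k=Iz$, the mean-field equation of [2] is
$$\dot\Phi=-\frac{\Phi}{1-\beta}+rh(1-\Phi),\qquad \beta=k\binom zk\Phi^{k-1}(1-\Phi)^{z-k},\qquad h=\mathbb P(\mathrm{Bin}(z,\Phi)\ge k). \tag{4}$$
In [2], $\beta$ carries a constant factor from the time step, which does not affect the next statement.

**Proposition.** *The least $r$ for which (4) has a steady state above its singularity $\beta=1$ is $r_a$ with $a=\sqrt{2L}+o(1)$.*

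The proof is in SI Sec. S6. We now show that the true optimum is $a=\sqrt L+o(1)$.

## Limits on the control of network aging

### A bound for every network

We first cap the repair rate, as in [2].

**Theorem 1.** *Let $z$ be large and $0\le a\le\sqrt L-\delta$. For every network of maximum degree at most $z$, of any size, and every protocol with $r(t)\le r_a$,*
$$\mathbb E\tau\le L^6e^{a^2/2}.$$
*If $a=\sqrt{\theta L}$ with fixed $0<\theta<1$, the largest possible expected lifespan is $z^{\theta/2+o(1)}$. Any disjoint union of cliques $K_{z+1}$, repaired at constant rate $r_a$, attains it.*

Thus a margin short of $\sqrt L$ by a fixed amount limits the expected lifespan to less than $\sqrt z$, however many nodes are available (SI Secs. S1–S3).

### Random networks attain the bound

Put $n=\lfloor N/(L\sqrt z)\rfloor$. Call a network *$z$-spread* if all its degrees lie within $z/L$ of $z$, and every set of $n$ nodes spans at most $10n\sqrt z/L$ edges.

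**Theorem 2.** *Let $z$ be large. On a $z$-spread network with constant repair rate $r_{\sqrt L+\delta}$,*
$$\mathbb P\big(\tau>e^{N/z^2}\big)\ge1-2e^{-N/z^2}.$$
*As $N\to\infty$, a random $z$-regular graph with $z$ fixed is $z$-spread with probability tending to one. So is the Gilbert graph $G(N,z/N)$ with $(\log N)^2\le z\le N^{1/3}$.*

Theorem 1 applies to these Gilbert graphs with $z(1+1/L)$ in place of $z$, which changes $a$ by $o(1)$. Their lifespan therefore jumps at $a=\sqrt L+o(1)$ from below $\sqrt z$ to above $e^{N/z^2}$. For $a=\sqrt{\theta L}$ with $1<\theta<2$ they survive, although (4) has no steady state above its singularity.

### Role of hubs

If the same number of edges may be distributed unevenly, topology changes the order of the excess rate (SI Sec. S4).

**Theorem 3.** *(a) For every network of mean degree at most $z$ and every protocol with $r(t)\le r_0(1+\phi_0/(2z))$, we have $\mathbb E\tau\le2z/\phi_0$.*

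*(b) Suppose $\phi_0<I^2/(2-I)$, and fix a large $z$. There are connected networks of mean degree at most $z$, with $N\to\infty$, and a constant rate $r=r_0(1+O(1/z))$ for which $\mathbb P(\tau>e^{c_z\sqrt N})\to1$, where $c_z>0$.*

The condition in (b) holds for the values $I=1/2$ and $\phi_0=0.1$ used in [2].

## Scheduled and learned protocols

A controller with a budget could save repair and spend it in bursts, or react to the state as a learned policy does. On large networks, neither option lowers the margin by any fixed amount (SI Sec. S5).

**Theorem 4.** *Fix a large $z$ and a horizon $T\ge z$. Along any sequence of networks of maximum degree at most $z$ with $N\to\infty$, and any protocols bounded by $r_{\max}$,*
$$\mathbb P\left(\tau>T\ \text{ and }\ \frac1T\int_0^Tr\,dt\le r_{\sqrt L-\delta}\right)\to0 .$$

Define $r_c(z)$ as the infimum of those $\bar r$ for which, for every $T$, some such sequence achieves $\tau>T$ and $\int_0^Tr\,dt\le\bar rT$ with probability tending to one. Theorems 2 and 4 prove (1). They also determine the optimum of the undiscounted linear cost of [2] when repair is expensive and survival is required.

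**Corollary.** *Fix a cost of repair $\alpha>(1-I)^2$. In the setting of Theorem 4, the least limiting value of $T^{-1}\int_0^T(\alpha r-\phi)\,dt$ compatible with $\tau>T$ is*
$$\alpha r_0-I+(\alpha r_0-\sigma^2)\,\frac{\sqrt L+o(1)}{\sigma\sqrt z}.$$
*Constant repair of a random regular graph attains it to this accuracy.*

## Discussion

At a given large maximum degree, the excess repair predicted by the nonlinear theory of [2] can be reduced by a factor $\sqrt2$ and by no more. The discrepancy has a simple interpretation. Equation (4) counts every downward crossing of the support threshold as a new failure. A neighborhood near the threshold crosses it many times in quick succession, but a node can fail only once between repairs.

The results are asymptotic in $z$ and do not give numerical thresholds at the degree $z=100$ simulated in [2]. Theorem 4 takes $N\to\infty$ first, so it leaves room for feedback to help in small systems. Scheduling might also matter within the $o(1)$ term of (1). Budgets that can be concentrated on chosen nodes are not covered, and are a natural next case.

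## Supplementary Information

We use the following form of Cramér's theorem [8]. Let $Y$ be a sum of independent Bernoulli variables whose standard deviation $\Sigma$ exceeds an absolute constant. Then, with absolute implied constants,
$$\mathbb P(Y<\mathbb EY-x\Sigma)\asymp\frac{e^{-x^2/2}}{1+x},\qquad 0\le x\le\Sigma^{1/4}. \tag{S1}$$
We write $Y_i=\sum_{j\sim i}y_j$, so that $X_i\le Y_i$, and $g(t)=r(t)/r_0-1$.

### S1. Regrowth and loss of support

Let $M=\sum_{i\in A}d_i$ and $S=\sum_{i\in A}(X_i-Id_i)\ge0$. Let $K_t$ be the total degree removed by cascades up to time $t$, counted with repetition. The first lemma is an edge count of the kind familiar from threshold contagion [9].

**Lemma 1.** *The drift of $M_t+K_t$ is at most $gM-(r/I)S$.*

*Proof.* Exactly $\sum_{i\in A}(d_i-X_i)=(1-I)M-S$ edges leave $A$. A supported node $j\notin A$ receives at least $Id_j$ of them. Repair therefore adds degree at rate at most $(r/I)[(1-I)M-S]$. Failure marks remove degree at rate $M$, and cascades leave $M+K$ unchanged. ∎

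Set $w=3\log L$. Call $i$ *typical* at time $s$ if $Y_i(s)\le\Phi(s)d_i+L\sqrt{d_i}$. Under a deterministic protocol, Hoeffding's inequality shows that this fails with probability at most $e^{-2L^2}$.

Let $E_i$ be the event that $i$ has no failure mark in $(s,s+w]$ and $Y_i(s+w)<Id_i$. If $i\in A_s$ and $E_i$ occurs, then a cascade removes $i$ during $(s,s+w]$.

**Lemma 2.** *Condition on the history up to time $s$, and use a deterministic protocol on $(s,s+w]$. Suppose that $i$ is typical at $s$, that $d_i\le z$, and that for some $0\le b\le\sqrt L$,*
$$\Phi(s+w)\le\pi:=I+\min\big(z^{-1/4},\,b\sigma/\sqrt{d_i}\big).$$
*Then $\mathbb P(E_i)\ge L^{-4}e^{-b^2/2}$ for large $z$.*

*Proof.* The states $y_j(s+w)$ are independent, with means $\Phi(s+w)+\epsilon\,(y_j(s)-\Phi(s))$, where $\epsilon=\exp(-\int_s^{s+w}(1+r)\,dt)\le L^{-3}$. Replacing $\Phi(s+w)$ by $\pi$ in these means can only decrease $\mathbb P(Y_i<Id_i)$.

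After the replacement, every mean is $I+O(L^{-3})$. So $Y_i$ has variance $\sigma^2d_i(1+O(L^{-3}))$, and by typicality its mean is at most $\pi d_i+L^{-2}\sqrt{d_i}$. The level $Id_i$ is thus at most
$$x=(\pi-I)\sqrt{d_i}/\sigma+O(L^{-2})$$
standard deviations below the mean.

If $d_i\ge L^5$, then $x\le b+O(L^{-2})$, and (S1) gives $\mathbb P(Y_i<Id_i)\ge cL^{-1/2}e^{-b^2/2}$. If $d_i<L^5$, then $x=o(1)$ and the probability is at least $c$. This follows from (S1) when $d_i$ exceeds a constant, and from the event $Y_i=0$ otherwise. Independently, $i$ has no failure mark with probability $e^{-w}=L^{-3}$. ∎

### S2. The lifespan bound in Theorem 1

By monotonicity we may take $r(t)=r_a$, so $0\le g\le C\sqrt{L/z}$. Put $\mu(t)=\mathbb EM_t/N\le z$.

For $s\ge L$ we have $\Phi(s+w)\le p_a+1/z$. Lemma 2 with $b=a+1/(\sigma\sqrt z)$ shows that every typical vital node is removed by a cascade in $(s,s+w]$ with conditional probability at least
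$$q=\tfrac12L^{-4}e^{-a^2/2}\ \ge\ cL^{-4}z^{-1/2}e^{\delta\sqrt L}.$$
Atypical nodes contribute at most $ze^{-2L^2}\le1/z$ to $\mu(s)$. By Lemma 1,
$$\mu(s+w)\le e^{gw}\mu(s)-\frac{\mathbb E(K_{s+w}-K_s)}N\le(e^{gw}-q)\,\mu(s)+\frac qz .$$
Since $e^{\delta\sqrt L}$ outgrows every power of $L$, we have $e^{gw}-1\le q/2$. Iterating gives $\mu(L+kw)\le z(1-q/2)^k+2/z$.

Take $k=\lceil4L/q\rceil$ and $t_1=L+kw$. Then $\mu(t_1)\le3/z$. As $|A|\le M$, Markov's inequality gives $\mathbb P(\phi(t_1)\ge\phi_0)\le1/2$. By monotonicity this holds from every initial state. Hence $\mathbb E\tau\le2t_1\le L^6e^{a^2/2}$. ∎

### S3. Cliques and spread networks

**Lemma 3.** *Use the constant rate $r_a$ with $0\le a\le2\sqrt L$. Let $Y(t)$ be the sum of $d\in[z/2,2z]$ free states, and put $\Sigma^2=dp_a(1-p_a)$. For $0\le x\le3\sqrt L$ and any interval $J$ of length 2,*
$$\mathbb P\Big(\min_JY<p_ad-x\Sigma\Big)\le C(1+x)e^{-x^2/2}.$$

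*Proof.* We may assume that $x$ exceeds a constant. The free states dominate their stationary version, so we may also assume stationarity. Cover $J$ by a grid of $O(x^2)$ points with mesh at most $x^{-2}$.

Stop when $Y$ first lies below the level. At the next grid point its conditional mean is at most $p_ad-x\Sigma e^{-(1+r_a)/x^2}$, and its conditional variance is at most $(1+r_a)d/x^2$. By Chebyshev's inequality, it is then below $p_ad-(x-C/x)\Sigma$ with probability at least $1/2$. Now apply (S1) and sum over the grid. ∎

*Cliques in Theorem 1.* A copy of $K_{z+1}$ follows its free states until their sum falls below $Iz+1$. Until then its vitality is at least $I$. Lemma 3 applies with $x=a+O(L/\sqrt z)$. It shows that this fall occurs by time $t=z^{\theta/2}/L$ with probability $O(L^{-1/2})$.

By Markov's inequality, with probability $1-o(1)$ it occurs in less than a fraction $1-\phi_0/I$ of the cliques. In that case $\tau>t$. Together with Sec. S2, this proves Theorem 1. ∎

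*Proof of Theorem 2.* As in [4], we use expansion to contain the damage. Put $\ell=\delta\sigma\sqrt z/2$. For a set $D$, let $\partial D$ be the set of nodes with more than $\ell$ neighbors in $D$. Then
$$|D|\le n/2\quad\Longrightarrow\quad|\partial D|\le n/16. \tag{S2}$$
Otherwise, $D$ together with $\lceil n/16\rceil$ nodes of $\partial D$ would have at most $n$ nodes and span at least $\ell n/32>10n\sqrt z/L$ edges.

*Few nodes come close to the threshold.* Fix $J=[s,s+2]$. Let $W$ be the set of nodes with $Y_i(t)<Id_i+\ell$ for some $t\in J$. Lemma 3 applies with $x=\sqrt L+\delta/2+o(1)$ and gives
$$\mathbb P(i\in W)\le C\sqrt{L/z}\;e^{-\delta\sqrt L/3}\le n/(64N).$$
Finner's inequality [10] states that $\mathbb E\prod F_i\le\prod(\mathbb EF_i^{\,\kappa})^{1/\kappa}$ for nonnegative functions of independent variables, provided each variable enters at most $\kappa$ of the functions. The marks of one node enter at most $2z$ of the events $\{i\in W\}$. Hence $\mathbb Ee^{|W|/(2z)}\le e^{n/(64z)}$, and
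$$\mathbb P(|W|>n/16)\le e^{-n/(64z)}.$$

*Damage stays confined.* Let $B_t=\{i\notin A_t:y_i(t)=1\}$. Suppose $|B_s|\le n/4$ and $|W|\le n/16$. Define $D_0=B_s\cup W$ and $D_{k+1}=D_0\cup\partial D_k$. By (S2), these increasing sets have size at most $3n/8$. Their limit satisfies $D=D_0\cup\partial D$.

As long as $B_t\subseteq D$, every node $i\notin W\cup\partial D$ has $X_i\ge Y_i-\ell\ge Id_i$. A node can enter $B_t$ only while unsupported. Running each cascade one removal at a time, we see that no node outside $D$ can be the first to enter. So $B_t\subseteq D$ throughout $J$, and all nodes outside $W\cup\partial D$ remain supported.

*Damage heals.* A node that remains supported lies in $B_{s+2}$ only if it lies in $B_s$ and receives no mark in $J$. The nodes of $B_s$ are unmarked independently, each with probability at most $e^{-2}$. So at most $n/8$ of them are unmarked, except with probability $e^{-cn}$. This gives $|B_{s+2}|\le n/8+n/16+n/16=n/4$.

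Since $B_0$ is empty, we can iterate. Each interval fails with probability at most $2e^{-n/(64z)}\le2e^{-2N/z^2}$. Thus, with probability at least $1-2e^{-N/z^2}$, for all $t\le e^{N/z^2}$ at most $n/8$ nodes are unsupported and
$$|B_t|\le N/(L\sqrt z). \tag{S3}$$
On this event $M=\sum_iX_i\ge Iz(1-1/L)(N-n/8)$. Therefore $\phi\ge I-O(1/L)>\phi_0$.

*Random graphs are spread.* Put $k=\lceil10n\sqrt z/L\rceil$. In both the Gilbert and the configuration model, counting sets of $k$ edges shows that a given set of $n$ nodes spans at least $k$ edges with probability at most $(n^2z/N)^k/k!\le e^{-k}$. There are at most $e^{nL}$ such sets of nodes, so the union bound tends to zero.

For fixed $z$, the configuration model is simple with probability bounded away from zero, and is then uniform [11]. In the Gilbert graph, Chernoff's inequality shows that the degree condition fails with probability at most $2Ne^{-cz/L^2}\to0$. ∎

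### S4. Proof of Theorem 3

(a) Take the constant rate $r=r_0(1+\phi_0/(2z))$, so that $r/I\ge1$. A vital node with $X_i-Id_i\ge1$ contributes at least 1 to $(r/I)S$. Any other vital node is removed by a cascade as soon as one of its vital neighbors fails. It has such a neighbor, so it contributes at least 1 to the rate of increase of $K$.

By Lemma 1, before time $\tau$ the drift of $M$ is at most $gM-|A|\le-\phi_0N/2$. Since $0\le M\le zN$, optional stopping gives $\mathbb E\tau\le2z/\phi_0$.

(b) Take a clique of $\nu$ hubs and attach $k=\lceil\nu/(z-2)\rceil$ leaves to each hub. The mean degree is $(\nu-1+2k)/(k+1)\le z$, and $\nu\ge\sqrt N$. Put $p=I+2/z$ and $r=p/(1-p)$.

Call a state *good* if $\phi\ge\phi_0$ and at least $(I+3/(2z))\nu$ hubs are vital. A hub has degree at most $\nu(1+1/(z-2))$. So for large $\nu$, all hubs are supported in every good state.

Consider the auxiliary process in which hubs are always treated as supported. It agrees with the true process for as long as it stays good, and its $\nu$ stars evolve independently. A hub is vital with probability $\Phi(t)\ge p$. A leaf is vital with probability $\lambda(t)$, where $\dot\lambda=r(\Phi-\lambda)-2\lambda$ and $\lambda(0)=1$. Hence
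$$\lambda\ge\frac{rp}{r+2}=\frac{p^2}{2-p}>\phi_0 .$$
One mark changes both $\phi$ and the fraction of vital hubs by at most $1/\nu$. By Hoeffding's inequality, the probability at a given time of being within one mark of a state that is not good is at most $2e^{-2c_z\nu}$, for some $c_z>0$. Marks arrive at total rate $(1+r)N$. The expected number of exits from the good states by time $e^{c_z\nu}$ therefore tends to zero. ∎

### S5. Proof of Theorem 4 and the Corollary

Here $z$ and $T$ are fixed, and $o_N(1)$ denotes a quantity tending to zero in probability as $N\to\infty$. Let $\Phi$ solve (2) for the protocol actually realized. Put $u=\Phi-I$ and $m=M/N$.

We first show that feedback cannot bias local averages of the free states.

**Lemma 4.** *Fix $0\le s<t\le T$ and condition on the history up to $s$. Let this history determine weights $\omega_i\in[0,z]$. Let $F_i$ be an event determined by the failure marks of $i$ in $(s,t]$ and the free states of $i$ and its neighbors at time $t$. Write $P_i(\rho)$ for its probability under a deterministic protocol $\rho$ on $(s,t]$. Then, for the realized protocol $r$,*
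$$\frac1N\sum_i\omega_i\big(\mathbf 1_{F_i}-P_i(r)\big)=o_N(1).$$

*Proof.* Generate the repair marks after time $s$ from independent unit-rate Poisson processes, run on the clock $R(t')=\int_s^{t'}r$. This defines $F_i(\rho)$ for all protocols $\rho$ at once. The clocks are $r_{\max}$-Lipschitz, so they have a finite $\eta$-net in the supremum norm, independent of $N$.

Suppose the clock of $\rho$ is within $\eta$ of the clock $R_*$ of a net protocol $\rho_*$. Then $F_i(\rho)$ and $F_i(\rho_*)$ agree unless $i$ or a neighbor has a Poisson point within $\eta$ of $R_*(t')$, where $t'$ is $t$ or one of that node's failure times. This exceptional event does not depend on $\rho$, and has probability at most $2\eta(z+1)(T+1)$.

For each $\rho_*$, the weighted averages of $\mathbf 1_{F_i(\rho_*)}$ and of the exceptional indicators have variance $O_z(1/N)$, because terms at graph distance greater than two are independent. Let $N\to\infty$ and then $\eta\to0$. The resulting convergence is uniform in $\rho$, so it holds at $\rho=r$. ∎

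Now suppose that the event in Theorem 4 occurs. Then $\phi_0\le m\le z$ on $[0,T]$, and by (3),
$$\int_0^Tg\,dt\le\frac{T}{\sigma\sqrt z}\big(\sqrt L-\delta+o(1)\big). \tag{S4}$$
We derive a contradiction outside an event of vanishing probability. Put $a=\sqrt L-\delta/2$.

*Step 1: the budget allows few cascade losses.* Let $\xi$ be the martingale part of $(M+K)/N$. Its jumps have size at most $z/N$ and occur at rate at most $(1+r_{\max})N$. So $\sup_{t\le T}|\xi_t|=o_N(1)$ by Doob's inequality.

The process $\tilde m=m-\xi$ is absolutely continuous apart from the downward jumps $-dK/N$. Lemma 1 gives
$$d\log\tilde m\le\big(g+o_N(1)\big)\,dt-\frac{dK}{N\tilde m(t-)}. \tag{S5}$$
By (S4) and $T\ge z$, the last term integrates to at most $CT\sqrt{L/z}$. Also by (S5), $\tilde m$ grows by a factor of at most $e^{wr_{\max}/r_0}\le L^C$ in time $w$. Therefore the relative loss $\Delta(t)=(K_t-K_{t-w})/M_{t-w}$ satisfies
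$$\int_w^T\Delta(t)\,dt\le L^CTz^{-1/2}. \tag{S6}$$

*Step 2: dangerous times are rare.* Fix $t\in(w,T]$ and put $s=t-w$. Apply Lemma 4 from time 0 to the events $\{Y_i(s)=k\}$ with weights $\mathbf 1_{d_i=d}$, for the finitely many pairs $(d,k)$. With probability tending to one, at most $N/z^2$ nodes are atypical at $s$.

Next apply Lemma 4 on $(s,t]$ to the events $E_i$, with weight $d_i$ on typical vital nodes and weight 0 elsewhere. With probability tending to one, Lemma 2 then gives the middle column of the following table.

| Condition at time $t$ | Lower bound on $\Delta(t)$ | Upper bound on the measure of such $t$ |
|---|---|---|
| $u(t)\le a\sigma/\sqrt z$ | $L^{-5}e^{-a^2/2}$ | $T/L$ |
| $u(t)\le0$ | $L^{-5}$ | $L^CTz^{-1/2}$ |
| $u(t)\le z^{-1/4}$ and $m(t-w)\le z^{1/4}$ | $L^{-5}z^{-1/4}$ | $L^CTz^{-1/4}$ |

The first two rows use $b=a$ and $b=0$. In the third row, at most $Nz^{-1/12}$ vital nodes have degree above $z^{1/3}$. At least $\phi_0N/2$ typical vital nodes therefore satisfy Lemma 2 with $b=1$.

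Vital nodes have $Y_i\ge Id_i$. Lemma 4, Hoeffding's inequality and the bound $de^{-2du^2}\le1/(2eu^2)$ thus also give, with probability tending to one,
$$u(t)\le-z^{-1/10}\quad\Longrightarrow\quad m(t)\le z^{1/5}. \tag{S7}$$
By Fubini's theorem, with probability tending to one these statements hold for all $t\in[0,T]$ outside a set of measure at most $w+1$. The last column of the table now follows from (S6). For its first row we use $e^{a^2/2}\le C\sqrt z\,e^{-\delta\sqrt L/2}$.

*Step 3: $m$ is rarely small.* Solving (2) for $r$ gives
$$g=\psi+\dot H,\qquad \psi=\frac{u}{I(1-\Phi)}\ge\frac u{\sigma^2},\qquad H=-\frac{\log(1-\Phi)}{r_0}. \tag{S8}$$
Because $r\le r_{\max}$, we have $0\le H\le C$ for $t\ge1$. Thus every protocol satisfies
$$\int_0^Tu\,dt\le\sigma^2\int_0^Tg\,dt+C. \tag{S9}$$
Together with (S4) and the second row of the table, this gives $\int_0^T\max(u,0)\,dt\le L^CTz^{-1/2}$. So $u>z^{-1/4}$ on a set of measure at most $L^CTz^{-1/4}$. By the third row, $m\le z^{1/4}$ on a set of measure at most $T/L$.

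*Step 4: deep dips in $\Phi$ save little repair.* On $[1,T]$ put $Z=\log\tilde m-H$. By (S5) and (S8), $dZ\le(\psi+o_N(1))\,dt$. Let $Z_*=\log(2z^{1/5})$ and $U=\{t\in[1,T]:Z\ge Z_*\}$.

The function $\min(Z,Z_*)$ has only downward jumps, has derivative $\mathbf 1_{Z<Z_*}\dot Z$ almost everywhere, and stays in an interval of length at most $L/2$. Hence
$$\int_{[1,T]\setminus U}\psi\,dt\ge-L.$$
Outside $U$ we have $m\le Cz^{1/5}\le z^{1/4}$. By Step 3 and the first row of the table, $u>a\sigma/\sqrt z$ on a subset of $U$ of measure at least $T(1-3/L)$.

On $U$ we have $m>z^{1/5}$. So (S7) gives $u>-z^{-1/10}$ there, apart from the exceptional times. The second row of the table then bounds the negative part of $u$ on $U$:
$$\int_Uu\,dt\ge\frac{a\sigma T}{\sqrt z}\Big(1-\frac3L\Big)-L^CTz^{-3/5}-(w+1).$$
Using (S8) and $T\ge z$, we conclude that
$$\int_0^Tg\,dt\ge\frac1{\sigma^2}\int_Uu\,dt-L-C\ge\frac{T}{\sigma\sqrt z}\Big(\sqrt L-\frac\delta2-o(1)\Big).$$
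This contradicts (S4) for large $z$. ∎

*Proof of the Corollary.* Let $\bar g$ be the time average of $g$. Vital nodes have $y_i=1$, so Lemma 4 and (S9) bound the time average of $\phi$ by $I+\sigma^2\bar g+C/T+o_N(1)$. The cost per unit time is therefore at least
$$\alpha r_0-I+(\alpha r_0-\sigma^2)\,\bar g-C/T-o_N(1).$$
The coefficient of $\bar g$ is positive and $C/T=o(z^{-1/2})$. Theorem 4 now gives the lower bound.

For the upper bound, use Theorem 2 on a random regular graph. By (S3), the time average of $\phi$ is at least $p_{\sqrt L+\delta}-1/(L\sqrt z)-o_N(1)$. Substitute (3) and let $\delta\to0$. ∎

### S6. Proof of the Proposition

A steady state of (4) satisfies $r=\Phi/[(1-\Phi)h(1-\beta)]$. The function $\beta$ decreases on $[I,1]$. By Stirling's formula, $\beta(p_a)\asymp\sqrt z\,e^{-a^2/2}$ for $0\le a\le2\sqrt L$. In particular $\beta(I)>1$, so the branch in question lies above $I$. Put $a_\pm=\sqrt{2L}\pm\delta$.

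At $\Phi=p_{a_+}$, both $\beta$ and $1-h$ are $o(z^{-1/2})$. This point is therefore a steady state for a rate $r_{a_++o(1)}$.

If $\Phi\ge p_{a_-}$, then $r\ge\Phi/(1-\Phi)\ge r_{a_-}$. On the rest of the branch, $\beta\ge cz^{-1/2}e^{\delta\sqrt{2L}}$, so $r\ge r_0(1+\beta)>r_{a_-}$. Since $\delta$ is arbitrary, the Proposition follows. ∎
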